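\documentclass{article}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\com}{com}

\title{Value-Bounded Asynchronous Gibbs Sampling Preserves\\
Multimodal Posteriors of Count Models to Exponential Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter servers run collapsed Gibbs sampling on outdated copies of a count
table. Most error bounds for such samplers require weak dependence or rapid
mixing, and both fail when the posterior has separated modes.

We prove a bound that requires neither. Fix a discrete latent-variable model with
Dirichlet priors, such as latent Dirichlet allocation (LDA) with a given
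vocabulary, number of topics and maximum document length. Take $n$ tokens of data
in which every document that occurs has frequency bounded below. Tokens are chosen
uniformly at random, and an adaptive adversary changes each shared count that is
read by up to $B$. We show that every histogram of labelled documents is visited
with long-run frequency equal to its posterior probability, up to a factor
$\exp O(n^{7/8}B^{1/8}+B\log n)$. The posterior may have competing modes, flat
ridges and modes on the boundary. Worst-case hitting times are preserved up to the
same factor. For LDA, the factor is $e^{o(n)}$ against all adversaries if and only
if $B=o(n/\log n)$. If the limiting LDA likelihood has a nondegenerate interior
global maximum, unique up to renaming topics, the long-run total variation error
up to renaming is $O(B/\sqrt n)$, whatever other local maxima exist.
\end{abstract}

\section{Introduction}

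A parameter server lets many workers update one model through local replicas that
may fall behind. Topic modeling was one of its first uses. Each worker resamples
the topics of its own tokens by collapsed Gibbs sampling, reading an outdated table
of topic--word counts \cite{newman,smola,ho}. Wei et al.\ \cite{wei} ask two things
of a consistency model for such a system: a proof that the algorithm stays correct,
and enough slack to keep the machines busy. Their Value-bounded Asynchronous
Parallel (VAP) model limits the numerical error of each replica. They analyze it
for convex stochastic gradient descent, with a threshold that shrinks over time.
That analysis does not cover LDA, the application they evaluate, and they point out
that an earlier LDA system had no correctness guarantee. We ask whether a value
bound is enough to keep the sampler on the right posterior.

Earlier analyses of asynchronous sampling do not answer this. Ihler and Newman
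\cite{ihler} bound the error of individual sampling steps. Johnson et al.\
\cite{johnson} treat Gaussian targets, and Terenin et al.\ \cite{terenin} obtain
convergence by adding a correction step. The closest results are those of De Sa et
al.\ \cite{desa} and Daskalakis et al.\ \cite{ddj}, who control the bias under
Dobrushin's condition. Without that condition, the bias bound of \cite{desa} grows
with the running time. Standard perturbation bounds for Markov chains multiply the
error per step by a mixing time \cite{rudolf}, or by roughly its square root under
decay of correlations \cite{lin}. Separated modes make the mixing time exponential.
The entrywise bound of O'Cinneide \cite{ocinneide}, refined in \cite{thiede},
avoids the mixing time but multiplies the error by the number of states, here a
high power of $n$.

The share of time spent in each mode is set by exponentially rare transitions, and
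a scheduler can bias every step of them. Along a sufficiently long valley, a small
persistent bias carries a chain far uphill. A proof must therefore use some
property of the landscape. Ours uses that the transition probabilities are rational
functions of the counts. The states where probability flows nearly balance then
form a bounded number of components, each connected by short paths. We show that
the scheduler gains little inside these components, and that elsewhere the
sampler's own drift dominates the bias.

The reduction to a chain on a few representative states follows Freidlin and
Wentzell \cite{fw}, whose theory Azizian et al.\ \cite{azizian} apply to nonconvex
stochastic gradient descent. Bounding near-critical values by semialgebraic
geometry is Yomdin's method \cite{yc}, and Bolte et al.\ \cite{bolte} use such
bounds for inexact subgradient methods. In our setting the scheduler is adaptive,
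both upper and lower bounds are needed, and transition probabilities can be wrong
by polynomial factors where counts are small.

Throughout, the model and maximum document length are fixed, every document that
occurs has frequency bounded below, and tokens are chosen uniformly at random. With
$n$ tokens and count errors of at most $B$, we prove the following.

\textbf{Correctness without mixing (Theorem 1).} Long-run frequencies of
histograms match the posterior, and worst-case hitting times match those of the
serial sampler, up to a factor $\exp O(n^{7/8}B^{1/8}+B\log n)$. We do not assume
identifiability, nondegeneracy or a well-specified model.

\textbf{The largest safe error (Theorem 2).} For LDA, the long-run factor is
$e^{o(n)}$ for every choice of errors of size at most $B$ exactly when
$B=o(n/\log n)$.

\textbf{Accuracy of the full posterior (Theorem 3).} For LDA with a nondegenerate
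interior global maximum, unique up to renaming topics, the long-run law of all $n$
labels is within $O(B/\sqrt n)$ of the posterior in total variation, up to
renaming.

\section{Consistency Models}

\subsection{Count Models}

The shared table has finitely many \emph{cells} $j$, partitioned into \emph{rows}
$r$. For a vector indexed by cells, a subscript $r$ denotes the sum over that row.
The parameter $\phi=(\phi_j)$ assigns a probability vector to each row. The rows
have independent Dirichlet priors with parameters $\beta_j>0$.

A document is a sequence of boundedly many tokens. Each token has an observed
symbol and a hidden label, both from finite sets. This pair determines the token's
\emph{contribution} to the table, a vector of nonnegative integers. A
\emph{configuration} $c$ is a document together with its labels. Its \emph{type} is
its sequence of symbols, and $s(c)$ is the sum of its contributions. Given $\phi$,
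documents are independent and $c$ has likelihood $\omega_c\phi^{s(c)}$, where
$\omega_c>0$ is a constant and $\phi^s=\prod_j\phi_j^{s_j}$.

In LDA, a row is one of $K\ge2$ topics and a cell is a topic--word pair. Each token
adds one to a single cell, and $\omega_c$ is the probability of the labels under
the document-level Dirichlet prior. We take both LDA priors to be symmetric.
Mixtures of multinomials, hidden Markov models on sequences of bounded length, and
discrete Bayesian networks with hidden nodes are also count models, with a whole
record treated as one token.

The data consist of $n\ge2$ tokens. We assume that each type that occurs is shared
by at least $\kappa n$ documents, and we ignore types that do not occur. For
independent documents from any fixed distribution, this holds almost surely for all
large $n$, with some $\kappa>0$. The letter $C$ denotes a constant that depends
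only on the model and $\kappa$, and may change from line to line.

The \emph{histogram} $x$ of a labelling $z$ records the number $x_c$ of documents
in each configuration. Let $\cX$ be the set of histograms. The table is
$N=\sum_c x_cs(c)$, and the posterior on $\cX$ is
\begin{equation}\label{eq:pi}
\pi(x)\propto\prod_c\frac{\omega_c^{x_c}}{x_c!}\cdot
\frac{\prod_j\Gamma(N_j+\beta_j)}{\prod_r\Gamma(N_r+\beta_r)} .
\end{equation}
Given $x$, the posterior of $z$ is uniform and that of $\phi$ is Dirichlet with
parameters $N+\beta$. We have $|\cX|\le n^C$, and Stirling's formula gives
$\min\pi\ge e^{-Cn}$.

\subsection{Value-bounded Executions}

A \emph{line} $L$ consists of a position in a document and the configurations
obtained by varying the label there, with everything else fixed. Each token
determines one line, so $\sum_L\sum_{c\in L}x_c=n$. A \emph{move} is a triple
$e=(L,c,c')$ with $c,c'\in L$, possibly equal. Its reverse is $\bar e=(L,c',c)$.

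Fix an integer $1\le B\le n$. A \emph{$B$-bounded execution} repeats the following
step.
\begin{enumerate}
\item A token is chosen uniformly, independently of the past. Let $L$ be its line
and $N^-$ the table without its contribution.
\item A scheduler, which knows the token and the whole past, chooses a
\emph{view}. This consists of numbers $0\le\tilde N_j\le\tilde N_r$, for $j\in r$,
with $|\tilde N_j-N_j^-|\le B$ and $|\tilde N_r-N_r^-|\le B$. Row totals may be
stored separately, so $\tilde N_r$ need not be the sum of the $\tilde N_j$.
\item The document moves to $c'\in L$ with probability proportional to
\[
\tilde u(c')=\omega_{c'}\,
\frac{\prod_j(\tilde N_j+\beta_j)^{(s_j)}}{\prod_r(\tilde N_r+\beta_r)^{(s_r)}} .
\]
Here $s=s^L(c')$ is the token's contribution in $c'$, and $a^{(i)}$ is the rising
factorial.
\end{enumerate}
We write $X_t$ for the histogram after $t$ steps. The view $\tilde N=N^-$ gives the
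serial collapsed Gibbs sampler, whose kernel $Q_0$ is reversible with respect to
$\pi$. In any execution, a move with $x_c\ge1$ has probability at least $n^{-C}$.
Any two histograms are joined by at most $n$ moves.

The guarantee stated for VAP with $P$ workers and threshold $v_{thr}$ is a
coordinatewise error $B=O(Pv_{thr})$ \cite{wei}. This is all we use, apart from
each worker seeing the current labels of its own documents. Clipping enforces
$0\le\tilde N_j\le\tilde N_r$ without increasing $B$.

\section{Theoretical Analysis}

A \emph{long-run law} is a limit point of the visit frequencies
$\frac1T\sum_{t<T}\delta_{X_t}$ as $T\to\infty$. A kernel on $\cX$ is
\emph{admissible} if it arises from random views whose law depends only on the
current histogram and on the chosen token's line and configuration. Admissible
kernels are irreducible.

\paragraph{Lemma 1:} Almost surely, every long-run law of a $B$-bounded execution
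is the stationary law of an admissible kernel.

\textbf{Proof:} The admissible rows at $x$ form a compact convex set. It contains
the conditional law $q_t$ of $X_{t+1}$ given the past whenever $X_t=x$. The strong
law for bounded martingale differences gives
$\frac1T\sum_{t<T}(\delta_{X_{t+1}}-q_t)\to0$. Take a subsequence along which the
frequencies converge to $\mu$ and, for each $x$ with $\mu(x)>0$, the average of
$q_t$ over the visits to $x$ converges to a row $Q(x,\cdot)$. Choose any other rows
admissibly. Then $\mu Q=\mu$. $\square$

\paragraph{Theorem 1 (Gibbs sampling under a value bound):} Let
$A=n^{7/8}B^{1/8}+B\log n$. Under the assumptions of Section 2, every $B$-bounded
execution has the following properties.
\begin{itemize}
\item[(a)] From any initial state, almost surely every long-run law $\mu$ satisfies
\[
e^{-CA}\,\pi(x)\le\mu(x)\le e^{CA}\,\pi(x)\qquad\text{for all }x\in\cX .
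\]
\item[(b)] From any initial state, for all $T\ge2$ and $D>0$,
\[
\Pr\big[\pi(X_t)\le e^{-D}\pi(X_0)\text{ for some }t\le T\big]\le T^Ce^{CA-D}.
\]
\item[(c)] For each $x'\in\cX$, the expected time to reach $x'$ from the worst
initial state is within a factor $e^{CA}$ of its value for the serial sampler.
\end{itemize}

\paragraph{Corollary (global optimality):} At each step, draw $\phi$ from its
posterior given $X_t$. Almost surely, the long-run fraction of draws whose
log-likelihood is at least $D$ below the global maximum is at most $e^{CA-D}$.

\textbf{Proof:} The likelihood is a polynomial of degree at most $Cn$ with
nonnegative coefficients. If $\hat\phi$ maximizes it, then it is within a constant
factor of its maximum on $\{\phi\ge(1-1/n)\hat\phi\}$. This set has prior mass at
least $n^{-C}$. Hence the event in question has posterior probability at most
$n^Ce^{-D}$. Apply (a) and the martingale strong law. $\square$

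\paragraph{Theorem 2 (the threshold for LDA):} For LDA and $B\le\kappa n$, some
$B$-bounded execution has a long-run law with
\[
\max_x|\log(\mu(x)/\pi(x))|\ge\tfrac12B\log B-CB .
\]
Consequently, this maximum is $o(n)$ for all $B$-bounded executions if and only if
$B=o(n/\log n)$.

\paragraph{Theorem 3 (total variation for LDA):} Consider LDA on a sequence of
corpora in which the number of documents of each occurring type $a$, divided by
$n$, tends to $d_a>0$. Suppose that the global maximizers of
\[
\ell(\phi)=\sum_ad_a\log\sum_{c\text{ of type }a}\omega_c\phi^{s(c)}
\]
are the topic renamings of one point $\phi^*$. Suppose that $\phi^*$ has positive
entries and that the Hessian there, on the product of simplices, is negative
definite. Then almost surely every long-run law $\mu$ of the labelling $z$,
averaged over the $K!$ renamings, satisfies
\[
\|\mu-\pi\|_{\mathrm{TV}}\le CB/\sqrt n .
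\]
Here $\pi$ is the posterior of $z$, and $C$ may also depend on the sequence.

\subsection{Proof of Theorem 1}

Put
\[
\gamma=(B/n)^{1/7},\qquad\rho=\gamma^3n,\qquad\lambda=\log(1/\gamma).
\]
Then $1/\rho\le B/\rho=\gamma^4$ and $\gamma n\lambda^2\le CA$. Since $A\ge\log n$,
polynomial factors can be absorbed into $e^{CA}$.

We may assume that $\gamma$ is below a small constant, which also makes $n$ large.
Otherwise $A\ge(n\log n)/C$. In that case (b) is trivial, and (a) holds because
admissible stationary laws are at least $n^{-Cn}$ everywhere. We will derive (c)
from (a).

The plan is to bound from above the probability of climbing to an unlikely state
(Lemmas 2--5), to bound it from below when the climb starts at one of a few hubs
(Lemmas 6 and 7), and then to balance the flow between hubs.

We extend the notation to real $x$ in the convex hull of $\cX$. Define
$y_c=x_c+\rho$, $M_j=N_j+B$ and $\varphi_j=M_j/M_r$ for $j\in r$, and the
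regularized energy
\[
G(x)=\sum_cy_c\log\frac{y_c}{\omega_c}-\sum_jM_j\log\varphi_j .
\]
Shifting $t\in[0,Cn]$ by at most $C\rho$ changes $t\log(t/n)$ by at most
$C\rho\lambda$. Stirling's formula in \eqref{eq:pi} therefore gives, for some $G_0$
independent of $x$,
\begin{equation}\label{eq:G}
|G(x)+\log\pi(x)-G_0|\le C(\rho\lambda+\log n)\le CA\qquad(x\in\cX).
\end{equation}
In particular, $G$ varies by at most $Cn$ on $\cX$.

For $c$ in a line $L$, let $u(c)=\omega_c\varphi^{s^L(c)}$. Let $\nu(c)$ be the
smallest $N_j$ in the support of $s^L(c)$, or $\infty$ if the support is empty.
Thus $\nu(c)\ge x_c$. Both quantities depend on $L$, which will be clear from
context.

For each type, let $c^*$ be a configuration with the largest count, so that
$x_{c^*}\ge n/C$. On every line of that type, the member carrying the label of
$c^*$ has $\nu\ge n/C$, and hence $u\ge1/C$. The \emph{canonical path}
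$c=c_0,c_1,\dots,c_l=c^*$ changes the labels of $c$ to those of $c^*$, one position
at a time. Its $i$th move $e_i$ has $u(c_i)\ge1/C$.

\paragraph{Lemma 2:} There is a constant $C_0$ such that the following hold for
every line $L$, every $c\in L$ and every view.
\begin{itemize}
\item[(i)] $\tilde u(c)\le Cu(c)$ and $|\tilde u(c)/u(c)-1|\le C_0B/\nu(c)$.
\item[(ii)] If $N_r\ge\rho$ for every row touched by $s^L(c)$, then
$|\tilde u(c)-u(c)|\le C\gamma^4$.
\item[(iii)] The sums $Z=\sum_{c\in L}u(c)$, $\tilde Z=\sum_{c\in L}\tilde u(c)$
and $Z_-=\sum_{c\in L}u(c)(1-C_0B/\nu(c))_+$ lie in $[1/C,C]$, and
$\tilde Z\ge Z_-$.
\end{itemize}

\textbf{Proof:} Pair the numerator and denominator factors of $\tilde u(c)$ within
each row. This gives boundedly many ratios $(M_j+O(B))/(M_r+O(B))$, one for each
factor $\varphi_j$ of $u(c)$. Each is at most $C$, since
$\tilde N_j\le\tilde N_r$. If $M_r$ exceeds a large multiple of $B$, the ratio is
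at most $C\varphi_j$, because $M_j\ge B$. Otherwise $\varphi_j\ge1/C$, and the same
bound holds. So $\tilde u\le Cu$, which also proves the second claim of (i) when
$\nu(c)\le CB$. For larger $\nu(c)$, each ratio is $\varphi_j(1+O(B/\nu(c)))$. In
(ii), each ratio is $\varphi_j+O(B/\rho)$. For (iii), use (i) and the member of $L$
carrying the label of $c^*$. $\square$

\medskip
For a move $e=(L,c,c')$, define
\[
p(e)=\frac{x_c\,u(c')}{nZ},\qquad F(e)=\frac{y_c\,u(c')}{n}.
\]
The numbers $p(e)$ sum to one. If every coordinate of $x\in\cX$ is at least
$\rho/2$, Lemma 2 shows that under any views
\begin{equation}\label{eq:interior}
\Pr[\text{the next move is }e]=(1+O(\gamma^4))\,p(e),\qquad p(e)\ge\gamma^C .
\end{equation}

Call $e$ \emph{live} at $x$ if $N_r\ge\rho$ for every row touched by $s^L(c)$ or
$s^L(c')$. The \emph{near-critical set} is
\[
\cZ=\Big\{x\in\operatorname{conv}\cX:\
\big|\sqrt{F(e)}-\sqrt{F(\bar e)}\big|\le\gamma\text{ for every live }e\Big\}.
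\]
Other moves are exempt because the scheduler can suppress the flow into a nearly
empty row.

\paragraph{Lemma 3:} Let $\Delta G=G(X_{t+1})-G(X_t)$. Always
$|\Delta G|\le C\lambda$. If $X_t\notin\cZ$ then, conditionally on the past,
\[
\E\,e^{\Delta G/2}\le e^{-\gamma^2/C}
\qquad\text{and}\qquad
\E\,e^{\theta\Delta G}\le1,
\]
where $\theta=1-C_1\gamma$ for a constant $C_1$.

\textbf{Proof:} Let $R=F(\bar e)/F(e)$ for the move $e$ that is made. The second
term of $G$ is the minimum of $-\sum_jM_j\log\phi_j$ over parameters $\phi$. Its
increase is therefore at most the increase with $\varphi$ held fixed. The increase
of $\sum y_c\log y_c$ is at most $\log((y_{c'}+1)/(y_c-1))$. Hence
\[
\Delta G\le\log R+C/\rho .
\]
Since $y_c\ge\gamma^3n$ and $\varphi_j\ge\gamma^7/C$, this is at most $C\lambda$.
Applying the same bound to the reverse move gives $|\Delta G|\le C\lambda$.

Next we bound $\E R$. With inner expectations over the view, which may depend on
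$L$ and $c$,
\[
\E R=\frac1n\sum_L\sum_{c\in L}\frac{x_c}{y_c}\,u(c)\;
\E\Big[\frac1{\tilde Z}\sum_{c'\in L}\frac{\tilde u(c')}{u(c')}\,y_{c'}\Big].
\]
Write $x_L=\sum_{c\in L}x_c$. By Lemma 2 and $x_{c'}\le\nu(c')$, the bracket is at
most $(x_L+C\rho)/Z_-$ for every view. With $\nu=\nu(c)$, we also have
\[
\frac{x_c}{y_c}\le1-\frac{\rho}{\nu+\rho}
\le\Big(1-\frac{C_0B}{\nu}\Big)_++\frac{2C_0B}{\rho}.
\]
For $\nu\le2C_0B$, the last term alone suffices. For larger $\nu$, use
$\rho/(\nu+\rho)\ge\min\{1/2,\rho/(2\nu)\}\ge C_0B/\nu$. It follows that
$\sum_{c\in L}u(c)x_c/y_c\le(1+C\gamma^4)Z_-$. Summing over lines gives
$\E R\le1+C\gamma^3$, and so $\E e^{\Delta G}\le e^{C\gamma^3}$.

Now let $X_t\notin\cZ$. Some live $e$ has $\sqrt{F(e)}-\sqrt{F(\bar e)}>\gamma$,
so $F(e)>\gamma^2$. By Lemma 2, its probability is at least
$(F(e)-C\gamma^3)/C$, and hence at least $F(e)/C$ for a larger $C$. Therefore
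$\E(\sqrt R-1)^2\ge\gamma^2/C$, and
\[
\E\sqrt R=\tfrac12(1+\E R)-\tfrac12\E(\sqrt R-1)^2\le1-\gamma^2/C .
\]
This gives the first inequality. For the second, H\"older's inequality with
$\delta=C_1\gamma$ gives
\[
\E e^{(1-\delta)\Delta G}
\le(\E e^{\Delta G})^{1-2\delta}(\E e^{\Delta G/2})^{2\delta}
\le\exp(C\gamma^3-2C_1\gamma^3/C),
\]
which is at most one for large $C_1$. $\square$

\medskip
We use the following standard fact \cite[Chapter 4]{yc}. Let a subset of
$\mathbb R^d$ be defined by a Boolean combination of a bounded number of polynomial
inequalities of bounded degree. Then it has a bounded number of connected
components. Any two points of a component are joined within it by a continuous path
made of a bounded number of arcs, each $C^1$ in its interior and monotone in every
coordinate. The bounds depend on $d$ and on the number and degrees of the
polynomials, but not on their coefficients.

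Each $F(e)$ is a rational function of $x$ of bounded degree, and the square roots
defining $\cZ$ can be removed by squaring. So the fact applies, uniformly in $n$
and $B$, to $\cZ$ and to
\[
\cZ^\circ=\cZ\cap I,\qquad I=\{x:x_c\ge\rho\text{ for all }c\}.
\]
Every move is live on $I$.

\paragraph{Lemma 4:} On each component of $\cZ$, the function $G$ varies by at most
$C\gamma n\lambda^2$.

\textbf{Proof:} We have $\partial G/\partial x_c=1+\xi_c$, where
$\xi_c=\log(y_c/(\omega_c\varphi^{s(c)}))$. We claim that on $\cZ$,
\begin{equation}\label{eq:xi}
|\xi_c-\xi_{c^*}|\le C\lambda\gamma n/y_c .
\end{equation}
The left side is always at most $C\lambda$, so we may assume that $y_c$ exceeds a
large multiple of $\gamma n$. Then $x_c\ge\rho$. Each move of the canonical path
replaces a contribution of $c$ by one of $c^*$, so it is live. Since $F\le C$, we
get $|F(e_i)-F(\bar e_i)|\le C\gamma$. Dividing by $u(c_i)/n$ gives
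\[
|y_{c_{i-1}}-q_iy_{c_i}|\le C\gamma n,\qquad
q_i=\frac{u(c_{i-1})}{u(c_i)}
=\frac{\omega_{c_{i-1}}\varphi^{s(c_{i-1})}}{\omega_{c_i}\varphi^{s(c_i)}}\le C .
\]
Chaining these inequalities gives $|1-e^{\xi_{c^*}-\xi_c}|\le C\gamma n/y_c\le1/2$,
which proves \eqref{eq:xi}.

Along a path in $\cZ$, the coordinates of each type have a constant sum. Thus
\eqref{eq:xi} gives $|dG|\le C\lambda\gamma n\sum_c|dy_c|/y_c$. On a monotone arc,
$\int|dy_c|/y_c\le C\lambda$, and boundedly many arcs suffice. $\square$

\paragraph{Lemma 5:} Part (b) of Theorem 1 holds.

\textbf{Proof:} By \eqref{eq:G}, it suffices to prove the same bound for the event
that $G$ rises by $D$ within $T$ steps. We may assume $D\le Cn$. Let $J=C\lambda$
bound the jumps of $G$. By Lemma 4, $G(\cZ)$ is covered by at most $C$ closed
intervals of total length at most $CA$. Remove them from $(G(X_0),G(X_0)+D)$, and
discard the remaining intervals of length at most $J$. This leaves at most $C$
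intervals $(a_i,b_i)$, in increasing order, of total length at least $D-CA$.

Suppose that $G$ rises by $D$. Before $G$ first reaches $b_i$, there is a last time
$t_i-1$ at which $G\le a_i$. Then $G(X_{t_i})\in(a_i,a_i+J]$, and $G$ next leaves
$(a_i,b_i)$ at the top. It does so by time $t_{i+1}$ if there is a next interval,
because $G(X_{t_{i+1}})>b_i$.

Fix values for the times $t_i$. By Lemma 3, $e^{\theta G}$ is a supermartingale
while $G\in(a_i,b_i)$. Given the past at time $t_i$, the $i$th crossing therefore
has probability at most $e^{-\theta(b_i-a_i-J)}$. Multiply these bounds and sum
over the at most $T^C$ choices of times. Finally,
$(1-\theta)D\le C\gamma n\le CA$. $\square$

\paragraph{Lemma 6:} Let $x,x'\in\cX$ lie in one component of $\cZ^\circ$. There is
$t\le Cn/\gamma$ such that $Q^t(x,x')\ge e^{-CA}$ for every admissible $Q$.

\textbf{Proof:} Join $x$ to $x'$ in $\cZ^\circ$ by boundedly many monotone arcs.
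Each $\sqrt{x_c}$ has total variation at most $C\sqrt n$ along this path. Cut the
path into at most $C\gamma n$ pieces, on each of which every $\sqrt{x_c}$ varies by
at most $1/(\gamma\sqrt n)$. Round the cut points to $\cX$, changing each
coordinate by at most one. It suffices to pass from one rounded point to the next
in a prescribed number of steps, at most $C\gamma^{-2}$, with probability at least
$\gamma^C$.

Evaluate all quantities at the unrounded start of the piece. Put
$v_c=\gamma^{-2}x_c/n$ and $\zeta(e)=\gamma^{-2}p(e)$. Coordinate $c$ must change
by at most $2\sqrt{v_c}+3$. Since $|p(e)-F(e)/Z|\le C\gamma^3$ and the point lies
in $\cZ^\circ$,
\begin{equation}\label{eq:balance}
\big|\sqrt{\zeta(e)}-\sqrt{\zeta(\bar e)}\big|\le C\qquad\text{for every }e .
\end{equation}
On a canonical path, $\zeta(e_i)\ge v_{c_{i-1}}/C$ and
$\zeta(\bar e_i)\le v_{c_i}$. Induction using \eqref{eq:balance} gives
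$\sqrt{v_c}\le C(\sqrt{\zeta(e)}+1)$ for every move $e$ on the path from $c$, in
either direction.

Achieve the required change in each $c\ne c^*$ by sending documents along its
canonical path, forwards or backwards. This uses each move $e$ some number
$f(e)\le C(\sqrt{\zeta(e)}+1)$ of times. Set
\[
k(e)=f(e)+\lfloor\min\{\zeta(e),\zeta(\bar e)\}\rfloor .
\]
The added moves have no net effect. By \eqref{eq:balance},
$|\sqrt{k(e)}-\sqrt{\zeta(e)}|\le C$, and so $k=\sum_ek(e)\le C\gamma^{-2}$.

Making each move $e$ exactly $k(e)$ times, in any order, reaches the next rounded
point. On the way, each coordinate changes by at most
$C\gamma^{-2}\le C\gamma^2\rho$. So all orders are feasible, and by
\eqref{eq:interior} each move has probability at least $(1-C\gamma^2)p(e)$. The
total probability of these orders is at least
\[
\frac1C\,k!\prod_e\frac{p(e)^{k(e)}}{k(e)!}
\ \ge\ \frac1C\prod_e e^{-\zeta(e)}\frac{\zeta(e)^{k(e)}}{k(e)!},
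\]
because a multinomial law is a product of Poisson laws conditioned on their sum. If
$\zeta(e)\ge1$, then $|k(e)-\zeta(e)|\le C\sqrt{\zeta(e)}$, and the factor for $e$
is at least $1/(C\sqrt{\zeta(e)})$. If $\zeta(e)<1$, then $k(e)\le C$, and the
factor is at least $\zeta(e)^C/C$. Since $\gamma^C\le\zeta(e)\le\gamma^{-2}$, the
product is at least $\gamma^C$. $\square$

\medskip
Choose one point of $\cX$ from each component of $\cZ^\circ$ that contains one.
These points are the \emph{hubs}. They form a set $\cH$ of size at most $C$.

\paragraph{Lemma 7:} Each $x\in\cX$ can be assigned a hub $\hat x$, with
$\hat x=x$ on $\cH$, such that for some $t,t'\le n^2$ and every admissible $Q$,
\[
Q^t(x,\hat x)\ge e^{-CA},\qquad
Q^{t'}(\hat x,x)\ge e^{-CA}\,\pi(x)/\pi(\hat x).
\]

\textbf{Proof:} For a hub take $t=t'=0$. Otherwise we proceed in three stages.

\emph{Leaving the boundary.} Let $m=\lceil\rho\rceil$. For each type, carry $m$
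documents from $c^*$ to every other configuration along the reversed canonical
path, making each move $m$ times in a row. This leads to some $x^0\in I$. The path
and its reverse both consist of at most $C$ runs of $m$ identical moves. After $i$
moves of a run from $c$ to $c'$, we have $x_c\ge m-i$ and $x_{c'}\ge i$. Under any
view, the next move therefore has probability at least
\[
\frac{m-i}{n}\Big(\frac{(i-B)_++1}{Cn}\Big)^C .
\]
The product over $i<m$ is at least $e^{-C(\rho\lambda+B\log n)}$. So both
directions have probability at least $e^{-CA}$. By Lemma 3 and \eqref{eq:G},
$\pi(x^0)$ is within a factor $e^{CA}$ of $\pi(x)$.

\emph{Descending.} Run the serial sampler from $x^0$ for
$\tau=\lceil C_2n/\gamma^2\rceil$ steps. By Lemma 3, it avoids $\cZ$ with
probability at most $e^{Cn-\tau\gamma^2/C}$, which is at most $e^{-n}$ for large
$C_2$. It can leave $I$ only by choosing a configuration with $x_c<\rho+1$. This
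has probability at most $C\gamma^3$ per step, so it stays in $I$ with probability
at least $e^{-C\gamma n}\ge2e^{-n}$. Hence there are a time $t_1\le\tau$ and a
point $x^1\in\cZ^\circ$ such that the paths of length $t_1$ from $x^0$ to $x^1$
inside $I$ have total serial probability $q\ge e^{-CA}$.

By reversibility, the reversed paths have serial probability
$q\,\pi(x^0)/\pi(x^1)$. By \eqref{eq:interior}, replacing $Q_0$ by $Q$ multiplies
either probability by at least $(1-C\gamma^4)^\tau\ge e^{-CA}$.

\emph{Reaching the hub.} Let $\hat x$ be the hub in the component of $x^1$. Lemma 6
joins the two points in both directions. By Lemma 4, $\pi(x^1)$ is within a factor
$e^{CA}$ of $\pi(\hat x)$. Concatenating the stages proves both bounds, in total
time at most $Cn/\gamma^2\le n^2$. $\square$

\paragraph{Back to Theorem 1:} For (a), Lemma 1 lets us take $\mu$ to be stationary
for an admissible $Q$. Write $h=\mu/\pi$, and let $\sigma$ be the first time
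$t\ge1$ at which the chain is in $\cH$. By Lemma 7, from any state we have
$\sigma\le n^2+1$ with probability at least $e^{-CA}$. Thus $\E\sigma\le e^{CA}$,
and $\Pr[\sigma>T]\le\min\pi$ for some $T\le e^{CA}$. Lemma 5 with this $T$ gives,
for every hub $o$ and every $q\ge\min\pi$,
\begin{equation}\label{eq:excursion}
\Pr\nolimits_o[\pi(X_t)\le q\text{ for some }t\le\sigma]\le e^{CA}q/\pi(o).
\end{equation}

We first compare hubs. Split $\cH$ into nonempty parts $\cH_+$ and $\cH_-$. The
chain watched on $\cH$ has stationary law proportional to $\mu$, so the flows
between the parts are equal:
\[
\Phi:=\sum_{o\in\cH_-}\mu(o)\Pr\nolimits_o[X_\sigma\in\cH_+]
=\sum_{o\in\cH_+}\mu(o)\Pr\nolimits_o[X_\sigma\in\cH_-].
\]
Let $S$ be the set of states whose hub is in $\cH_+$. Among neighbouring pairs
$x\in S$ and $x'\notin S$, choose one that maximizes $\pi(x)$. A path from $\cH_-$
to $\cH_+$ enters $S$ at a state of posterior probability at most $\pi(x)$. So
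\eqref{eq:excursion} gives
\[
\Phi\le e^{CA}\,\pi(x)\max_{\cH_-}h .
\]
For the other direction, consider the event that the stationary chain starts at
$\hat x$, goes to $x$, steps to $x'$ and reaches the hub of $x'$, all within
$2n^2+1$ steps. By Lemma 7, it has probability at least $e^{-CA}h(\hat x)\pi(x)$.
On this event there is a time $t\le2n^2$ at which the chain is in $\cH_+$ and the
next hub visited is in $\cH_-$. For each $t$, that has probability $\Phi$. Hence
\[
\Phi\ge e^{-CA}\,\pi(x)\min_{\cH_+}h .
\]
Therefore $\min_{\cH_+}h\le e^{CA}\max_{\cH_-}h$. Sort the hubs by $h$ and apply
this at each gap. As $|\cH|\le C$, the values of $h$ on $\cH$ agree up to a factor
$e^{CA}$.

Now let $x\notin\cH$. Stationarity and Lemma 7 give
$\mu(x)\ge\mu(\hat x)Q^{t'}(\hat x,x)\ge e^{-CA}h(\hat x)\pi(x)$. Decomposing the
chain into excursions from $\cH$ and using \eqref{eq:excursion} gives
\[
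\mu(x)=\sum_{o\in\cH}\mu(o)\,\E_o\#\{t<\sigma:X_t=x\}
\le\sum_{o\in\cH}\mu(o)\,\frac{e^{CA}\pi(x)}{\pi(o)}\,\E_x\sigma
\le e^{CA}\pi(x)\max_{\cH}h .
\]
So all values of $h$ agree up to a factor $e^{CA}$. Since $\sum_x\pi(x)h(x)=1$,
this proves (a). Part (b) is Lemma 5.

For (c), every execution reaches $x'$ within $n$ steps with probability at least
$n^{-Cn}$. By dynamic programming, the largest and the smallest expected hitting
times over all schedulers are each attained by an admissible kernel, simultaneously
for all initial states. It therefore suffices to estimate the worst-case hitting
time $H(x')$ of an admissible $Q$ by a quantity independent of $Q$.

For $x\ne x'$, let $\com(x,x')$ be the expected time to go from $x$ to $x'$ and
back. The expected number of visits to a state $w$ during this commute is
$\mu(w)\com(x,x')$ \cite[Chapter 2]{af}. In particular, starting at $x$, the
expected number of visits to $x$ before hitting $x'$ is $\mu(x)\com(x,x')$. Thus
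\[
\max_{x\ne x'}\mu(x)\com(x,x')\le H(x')\le|\cX|\max_{x\ne x'}\mu(x)\com(x,x').
\]
Let $q(x,x')$ be the maximum, over paths from $x$ to $x'$, of the smallest value of
$\pi$ on the path. Each commute visits $\{\pi\le q(x,x')\}$, which by (a) has
$\mu$-mass at most $e^{CA}q(x,x')$. So $\com(x,x')\ge e^{-CA}/q(x,x')$. For
neighbours, $\com(w,w')\le1/(\mu(w)Q(w,w'))$. Summing along an optimal simple path
gives $\com(x,x')\le e^{CA}/q(x,x')$. Hence $H(x')$ is within a factor $e^{CA}$ of
$\max_{x\ne x'}\pi(x)/q(x,x')$, which does not depend on $Q$. $\square$

\subsection{Proof of Theorem 2}

Fix a cell $j$ whose word occurs in the corpus. Let the scheduler report
$\tilde N_j=(N_j^--B)_+$, and report all other cells and all row totals exactly.
The execution is then the exact Gibbs sampler for
\[
\mu(x)\propto\pi(x)\prod_{i=0}^{N_j-1}\frac{(i-B)_++\beta_j}{i+\beta_j},
\]
so $\mu$ is its long-run law. The word occurs at least $\kappa n\ge B$ times and
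$K\ge2$, so there are histograms with $N_j=0$ and with $N_j=B$. Their values of
$\mu/\pi$ differ by the factor $\prod_{i<B}(1+i/\beta_j)\ge B!\,e^{-CB}$. This
proves the bound.

If $B=o(n/\log n)$, then $A=o(n)$ and Theorem 1 applies. Otherwise, for some
$\delta>0$ we have $B\ge\delta n/\log n$ along a subsequence. The construction with
error $\lfloor\delta n/\log n\rfloor$ is $B$-bounded and gives a log-ratio of at
least $(\delta/2-o(1))n$. $\square$

\subsection{Proof of Theorem 3}

Theorem 1 removes the inferior modes, after which a local argument suffices. That
argument uses a small Dirichlet form in place of mixing, as in Liu et al.\
\cite{liu}, and conditions on a variable that makes the target a product, as in
Bauerschmidt and Bodineau \cite{bb}.

We may assume that $B\le\sqrt n$ and that $n$ is large. Lemma 1 holds for
labellings with the same proof, where views may now depend on the labelling and the
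token. By convexity and symmetry, the averaged law $\mu$ is also stationary for
such a kernel $Q$. Extend both $\pi$ and $\mu$ to pairs $(z,\phi)$ by drawing
$\phi$ from its posterior given $z$.

\paragraph{Removing the other modes:} Choose a small open ball $U$ around $\phi^*$.
On $U$, the entries of $\phi$ are at least $1/C$, and the log posterior density has
Hessian at most $-n/C$. The images of $U$ under renaming are equal or disjoint. Let
$\cU$ be their union.

The terms of $\ell$ are nonpositive, so the log-likelihood is at most
$(1-o(1))n\ell$ everywhere. Outside $\cU$ it is therefore at least $n/C$ below its
maximum. The proof of the Corollary gives $\pi(\phi\notin\cU)\le e^{-n/C}$. Given
$\phi\in\cU$, each count $N_j$ of an occurring word is a sum of independent bounded
variables with total mean at least $n/C$. By Hoeffding's inequality, all these
counts are at least $n/C$, for a larger $C$, except with $\pi$-probability
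$e^{-n/C}$. Since $A=o(n)$, Theorem 1(a) shows that both exceptional events also
have $\mu$-probability at most $e^{-n/C}$.

\paragraph{Bounding the Dirichlet form:} Let $g(z)=\sqrt{\mu(z)/\pi(z)}$. Below,
expectations and variances are under $\pi$. The serial Dirichlet form is
\[
\cE=\frac1n\sum_i\E\Var(g\mid z_{-i})=1-\sum_{z,z'}\pi(z)Q_0(z,z')g(z)g(z').
\]
Both marginals of $W(z,z')=\mu(z)Q(z,z')$ equal $\mu$. Jensen's inequality then
gives
\[
\sum_z\mu(z)\,\mathrm{KL}\big(Q(z,\cdot)\,\|\,Q_0(z,\cdot)\big)
=\sum_{z,z'}W(z,z')\log\frac{W(z,z')}{\pi(z)Q_0(z,z')g(z)g(z')}
\ge-\log(1-\cE)\ge\cE .
\]
Where the counts of occurring words are all at least $n/C$, we have
$Q/Q_0=1+O(B/n)$, and the divergence is $O(B^2/n^2)$. Elsewhere it is at most
$C\log n$. Hence $\cE\le CB^2/n^2$.

\paragraph{Bounding the variance:} Given $\phi\in U$, documents are independent,
and every labelling of a document has probability at least $1/C$. Apply the
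Efron--Stein inequality over documents, and then change one label at a time within
a document. This gives
$\Var(g\mid\phi)\le C\sum_i\E[\Var(g\mid z_{-i},\phi)\mid\phi]$. Conditioning on
$\phi$ cannot increase the mean conditional variance, and $\pi(\phi\in U)\ge1/C$.
So
\[
\E[\Var(g\mid\phi)\mid\phi\in U]\le Cn\cE\le CB^2/n .
\]
The gradient of $\psi(\phi)=\E[g\mid\phi]$ is the conditional covariance of $g$
with the complete-data score. The score has conditional variance at most $Cn$, so
$|\nabla\psi|^2\le Cn\Var(g\mid\phi)$. The posterior of $\phi$ on the convex set
$U$ is $(n/C)$-strongly log-concave. Its Poincar\'e inequality gives
\[
\Var(\psi\mid\phi\in U)\le\frac Cn\,\E[|\nabla\psi|^2\mid\phi\in U]\le CB^2/n .
\]
Adding the two bounds gives $\Var(g\mid\phi\in U)\le CB^2/n$.

By symmetry, $g$ has the same conditional variance and the same conditional mean
$\bar g\le C$ on every image of $U$. Therefore
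\[
\Var g\le\E(g-\bar g)^2
\le CB^2/n+2\mu(\phi\notin\cU)+2\bar g^2\pi(\phi\notin\cU)\le CB^2/n .
\]
Since $\E g^2=1$, we conclude that
$\|\mu-\pi\|_{\mathrm{TV}}^2\le\E(g-1)^2\le2\Var g\le CB^2/n$. $\square$

\section{Consequences for Parameter Server Design}

\subsection{Choosing the Threshold}

In the model of Section 2, a VAP threshold with $Pv_{thr}=o(n/\log n)$ preserves
every posterior probability of a histogram up to a factor $e^{o(n)}$. The threshold
need not shrink during the run. Each step changes a count by $O(1)$, so refreshing
all replicas every $o(n/\log n)$ steps also suffices. This is any number of evenly
spaced synchronizations per $n$ steps that grows faster than $\log n$. Under the
hypotheses of Theorem 3, $Pv_{thr}=o(\sqrt n)$ makes the long-run total variation
error vanish, up to renaming topics.

\subsection{Limits of the Guarantee}

The results concern a fixed model and a growing data set. The constants come partly
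from semialgebraic geometry and may be very large, so they do not give a numerical
threshold for a realistic vocabulary. Reaching the long-run law can take
exponential time, as it can for the serial sampler. Theorem 1(b) is the statement
that applies to shorter runs.

The scheduler controls the views but not the order of tokens. Systematic scans, and
blocking that makes this order depend on the state, are not covered. Theorem 2
shows that the value bound alone cannot give a larger threshold, but a particular
delivery protocol may produce milder views than the ones used there. Finally, we do
not know whether the term $n^{7/8}B^{1/8}$ can be removed from Theorem 1.

\begin{thebibliography}{99}\small
\bibitem{af} D. Aldous and J. Fill. \emph{Reversible Markov Chains and Random Walks
on Graphs}. Monograph, 2002.
\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is
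the long-run distribution of stochastic gradient descent? A large deviations
analysis. \emph{ICML}, 2024.
\bibitem{bb} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for
high temperature spin systems. \emph{J. Funct. Anal.}, 2019.
\bibitem{bolte} J. Bolte, T. Le, \'E. Moulines and E. Pauwels. Inexact subgradient
methods for semialgebraic functions. Preprint, 2024.
\bibitem{ddj} C. Daskalakis, N. Dikkala and S. Jayanti. HOGWILD!-Gibbs can be
PanAccurate. \emph{NeurIPS}, 2018.
\bibitem{desa} C. De Sa, K. Olukotun and C. R\'e. Ensuring rapid mixing and low
bias for asynchronous Gibbs sampling. \emph{ICML}, 2016.
\bibitem{fw} M. Freidlin and A. Wentzell. \emph{Random Perturbations of Dynamical
Systems}. Springer, third edition, 2012.
\bibitem{ho} Q. Ho et al. More effective distributed ML via a stale synchronous
parallel parameter server. \emph{NIPS}, 2013.
\bibitem{ihler} A. Ihler and D. Newman. Understanding errors in approximate
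distributed latent Dirichlet allocation. \emph{IEEE Trans. Knowl. Data Eng.}, 2012.
\bibitem{johnson} M. Johnson, J. Saunderson and A. Willsky. Analyzing Hogwild
parallel Gaussian Gibbs sampling. \emph{NIPS}, 2013.
\bibitem{lin} N. Lin, Y. Liu and A. Smith. Perturbation analysis of Markov chain
Monte Carlo for graphical models. arXiv:2312.14246.
\bibitem{liu} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu.
Locally stationary distributions: a framework for analyzing slow-mixing Markov
chains. \emph{FOCS}, 2024.
\bibitem{newman} D. Newman, A. Asuncion, P. Smyth and M. Welling. Distributed
algorithms for topic models. \emph{JMLR}, 2009.
\bibitem{ocinneide} C. O'Cinneide. Entrywise perturbation theory and error analysis
for Markov chains. \emph{Numer. Math.}, 1993.
\bibitem{rudolf} D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains.
arXiv:2404.10251.
\bibitem{smola} A. Smola and S. Narayanamurthy. An architecture for parallel topic
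models. \emph{PVLDB}, 2010.
\bibitem{terenin} A. Terenin, D. Simpson and D. Draper. Asynchronous Gibbs
sampling. arXiv:1509.08999.
\bibitem{thiede} E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation
bounds for Markov chains. arXiv:1410.1431.
\bibitem{wei} J. Wei, W. Dai, A. Kumar, X. Zheng, Q. Ho and E. P. Xing. Consistent
bounded-asynchronous parameter servers for distributed ML. arXiv:1312.7869.
\bibitem{yc} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth
Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
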